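\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Arg}{Arg}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Invertible One-Liners: A Characterization, and a Box--Muller Formula in Odd Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

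\begin{abstract}
We characterize the regular densities on a cube that, padded with uniform coordinates, are the image of the uniform law under a regular one-to-one elementary formula (an ``invertible one-liner''). They are the densities that differ from $1$ by the divergence of an elementary vector field with no flow through the boundary.
As corollaries, $n$ independent normals can be generated invertibly from $n$ uniforms for every $n\ge2$, odd $n$ included, and $\Beta(a,1-a)$ has an analytic generator that hands back two of its three uniforms.
In contrast, when rounding and unbounded trigonometric arguments are excluded, $n$ independent $\Gam(a)$ variates require exactly $n+1$ uniforms for all but countably many $a$.
\end{abstract}

\section{Introduction}

An exact loop-free generator for a law $\mathcal L$ on $\R^n$ is a fixed formula $T$ with
\[
T(U_1,\dots,U_k)\sim\mathcal L,\qquad U_i\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1).
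\]
The best case is that of the Box--Muller pair \cite{boxmuller}, where $k=n$ and $T$ is one-to-one.
Then no randomness is discarded, quasi-Monte Carlo can be run in the dimension of the problem itself \cite{owen}, and $T$ is an exact normalizing flow \cite{flows}.

For a smooth positive density, such a map is supplied by inverting conditional distribution functions or by Moser's theorem \cite{moser}.
These call for root finding or for solving a differential equation, and closed-form flows are ordinarily used only to approximate them (see, e.g., \cite{rehman}).
Exact formulas have recently been found for several families that had long resisted.
Greaves obtained $\Beta(a,1-a)$ from two uniforms \cite{greaves1}, and then the Gamma, Poisson, and Binomial families from three \cite{greaves2}.
Devroye \cite{devroye2026} gave a simpler Gamma generator by the acceptance-complement method \cite{kronmal}.
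All of these maps are many-to-one, and they leave open whether the surplus uniforms must really be consumed.
Even the Box--Muller formula says nothing about getting three normals from three uniforms.

We work with Devroye's extended one-liners \cite{devroye1996}, which are finite programs without loops acting on uniforms, parameters, and real constants.
Our main constructions need no branching or rounding.
Call a function on an open set \textit{elementary} if such a program computes it from
\[
\{+,-,\times,/,\exp,\log,\sin,\cos,\arctan\},
\]
with all denominators nonzero and all arguments of $\log$ positive throughout the set.
Elementary functions are real analytic, and are closed under composition, differentiation, and real powers of positive functions.
Complex arithmetic will abbreviate formulas for real and imaginary parts.
Let $I=(0,1)$.
An \textit{invertible one-liner} for $\mathcal L$ is an elementary map on $I^n$ that is a diffeomorphism onto its image and carries the uniform law to $\mathcal L$.
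Its inverse need not be elementary.
Some coordinates of $\mathcal L$ may themselves be independent uniforms, as in augmented flows \cite{huang}, and these can be passed to the next call.

Our main result, Theorem~\ref{thm:main}, is a closed-form version of Moser's theorem together with its converse.
It reduces the existence of an invertible one-liner to a linear condition, which says that $\int f=1$ can be proved by the fundamental theorem of calculus applied to elementary functions.
The construction is a reversible counterpart of the derivative-matching step of \cite{greaves1}.
We then turn two contour integrals into generators.
Euler's reflection formula gives $\Beta(a,1-a)$ at a net cost of one uniform per variate, and Kneser's evaluation of the Gaussian integral gives a Box--Muller formula in every dimension $n\ge2$.
Finally we show that the Gamma family behaves differently, and we count the uniforms it needs.
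We know of no earlier result of any of these kinds, apart from maps assembled from closed-form quantiles and changes of variables such as Box--Muller.

\section{The Invertible Generator}
\label{sec:generator}

Let $D_i=u_i(1-u_i)\partial_i$, which is differentiation with respect to $\logit u_i=\log\frac{u_i}{1-u_i}$.
A smooth function on $I^n$ is \textit{regular} if it and all its iterated $D$-derivatives are bounded.
A map $T\colon I^n\to I^n$ is \textit{regular} if each $\logit T_i-\logit u_i$ is.
Functions smooth on the closed cube are regular, and so are powers $u_i^a$ with $a>0$.
Regularity is preserved by sums, products, reciprocals of functions bounded away from zero, and composition with regular maps.
Laws with unbounded support will be moved to the cube by a change of variables.

A \textit{flux} for a function $\varphi$ on $I^n$ is an elementary vector field $v$ such that each $g_i=\partial_iv_i$ is regular,
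\[
g_1+\dots+g_n=\varphi,\qquad\text{and}\qquad v_i\to0\ \text{ as } u_i\to0\text{ and as }u_i\to1 .
\]
Given a flux for $f-1$, we deform the uniform density into $f$ by finitely many steps.
Each step moves one coordinate $x=u_i$ and one auxiliary uniform $y$.
We suppress the other coordinates and write $'$ for $\partial_x$.
To pass from a density $\rho-h'$ to $\rho$, put
\[
\alpha=\frac{h'}{\rho},\qquad \beta=\frac{h\rho'}{\rho^2},\qquad \mu=\frac{2\beta-\alpha}{1-\alpha},
\]
all evaluated at $x$, and map $(x,y)$ to $(X,Y)$, where
\begin{equation}
t=\frac{2y}{1+\mu+\sqrt{(1+\mu)^2-4\mu y}},\qquad
X=x-\frac{2(1-t)h(x)}{\rho(x)},\qquad
Y=\frac{t\rho(x)}{\rho(X)}.
\label{eq:step}
\end{equation}
The full generator is given below. Its loops have fixed length and unroll into one formula.

\begin{algorithm}[H]
\caption{Generator for $f$, given a flux $v$ for $f-1$ on $I^n$ and an integer $N$}
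\label{alg:main}
\begin{algorithmic}[1]
\State $U_1,\dots,U_n,V\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1)$
\State $\rho\gets1$ \Comment{$\rho$ and $h$ are functions on $I^n$}
\For{$k=1,\dots,N$}
\For{$i=1,\dots,n$}
\State $h\gets v_i/N$, \quad $\rho\gets\rho+\partial_ih$
\State $(U_i,V)\gets$ the image of $(U_i,V)$ under \eqref{eq:step}
\EndFor
\EndFor
\State \textbf{return} $(U_1,\dots,U_n,V)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $f$ be a regular elementary density on $I^d$ with $c=\inf f>0$, regarded also as a density on $I^n$ for each $n\ge d$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $n$, $f$ has a regular invertible one-liner $T\colon I^n\to I^n$.
\item[(b)] For some $n$, $f$ is the Jacobian determinant of a regular elementary diffeomorphism of $I^n$.
\item[(c)] For some $n$, $f-1$ has a flux on $I^n$.
\end{enumerate}
A flux on $I^n$ gives (a) and (b) on $I^{n+1}$, and either of (a), (b) on $I^n$ gives a flux on $I^{n+1}$.
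If $C\ge1$ bounds every $|g_j|$ and $|D_ig_j|$, then $T$ can be taken to be Algorithm~\ref{alg:main} with any $N\ge64nC^2/c^2$.
\end{theorem}

In particular, if $v$ is elementary jointly in $u$ and a parameter, and $c,C$ can be chosen independently of the parameter, then one formula serves the whole family.
We begin by checking a single step.

\begin{lemma}
\label{lem:step}
Let $\rho,h$ be smooth on $I^n$, with $\inf\rho>0$ and $h\to0$ as $x\to0$ and as $x\to1$. If $|\alpha|,|\beta|\le\frac18$, then \eqref{eq:step} is an orientation-preserving diffeomorphism of $I^{n+1}$ that carries the density $\rho-h'$ to $\rho$.
\end{lemma}

\begin{proof}
We have $|\mu|\le\frac37$, and $t$ is the unique root in $I$ of
\begin{equation}
y=t+\mu t(1-t).
\label{eq:quadratic}
\end{equation}
Put $z=t\rho(x)$. Then $(x,y)\mapsto(x,z)$ is a diffeomorphism onto the region $\Omega=\{0<z<\rho(x)\}$. Since $\rho-h'=\rho(1-\alpha)$,
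\[
(\rho-h')\dd x\dd y=\rho(1-\alpha)\bigl(1+\mu(1-2t)\bigr)\dd x\dd t=J\dd x\dd z,
\]
where $J=1-2\alpha(1-t)+2\beta(1-2t)\ge\frac12$.
In the new coordinates $X=x-2h/\rho+2zh/\rho^2$, so at fixed $z$,
\[
\frac{\partial X}{\partial x}=1-2\alpha+2\beta+2t\alpha-4t\beta=J.
\]
Thus $J\dd x\dd z=\mathrm{d}X\dd z$.

Fix $z$ and a component interval of $\{x:\rho(x)>z\}$. On it $X$ is strictly increasing.
Also $X-x\to0$ at both ends, because $t\to1$ at an end inside $I$, and $h\to0$ at $0$ and $1$.
Hence $(x,z)\mapsto(X,z)$ is a diffeomorphism of $\Omega$ onto itself.
Finally, $Y=z/\rho(X)$ maps $\Omega$ back onto the cube, and $\mathrm{d}X\dd z=\rho(X)\dd X\dd Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (c), and note that $c\le1$.
Every density in Algorithm~\ref{alg:main} has the form $\rho=1+\sum_jc_jg_j$, where the $c_j\in[0,1]$ all lie in $\{k/N,(k+1)/N\}$ for some $k$. The last one is $f$.
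Therefore
\[
\rho\ge c-nC/N\ge c/2,\qquad |D_i\rho|\le nC.
\]
Write $h=x(1-x)w$. Since $|h'|\le C/N$ and $h$ vanishes at both ends, $|w|\le2C/N$.
Moreover $w$ is regular, by differentiating $h(x)/x=\int_0^1h'(rx)\dd r$ for $x\le\frac12$ and the symmetric formula for $x\ge\frac12$.
We obtain
\[
|\alpha|\le\frac{2C}{cN}\le\frac18,\qquad |\beta|=\frac{|w\,D_i\rho|}{\rho^2}\le\frac{8nC^2}{c^2N}\le\frac18 .
\]
By Lemma~\ref{lem:step}, the algorithm is an invertible one-liner for $f$ on $I^{n+1}$.

It remains to see that each step is regular.
The functions $\alpha,\beta,\mu,t$ are regular, and so is $\eta=2w(1-t)/\rho$, with $|\eta|\le\frac18$.
For $0\le r\le1$, the point $x_r=x+r(X-x)$ satisfies
\[
\frac{x_r}{x}=1-r(1-x)\eta,\qquad\frac{1-x_r}{1-x}=1+rx\eta .
\]
So $\logit x_r-\logit x$ is regular, uniformly in $r$, and $r=1$ takes care of $X$.
By \eqref{eq:quadratic} and \eqref{eq:step},
\begin{gather*}
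\frac yt=1+\mu(1-t),\qquad\frac{1-y}{1-t}=1-\mu t,\qquad\frac Yt=\frac{\rho(x)}{\rho(X)},\\
\frac{1-Y}{1-t}=\frac1{\rho(X)}\left(\rho(x)-\frac{2w}{\rho(x)}\int_0^1\frac{x(1-x)}{x_r(1-x_r)}(D_i\rho)(x_r)\dd r\right).
\end{gather*}
The subtracted term has absolute value at most $\frac{8nC^2}{cN}(\frac87)^2<\frac c4$.
All four ratios are therefore regular and bounded away from zero, so $\logit Y-\logit y$ is regular.
This proves (a).
Running through the same densities in reverse order, with $h=-v_i/N$, gives a regular elementary diffeomorphism that carries $f$ to the uniform law. Its Jacobian determinant is $f$, which proves (b).

For the converse, let $T$ be any regular elementary diffeomorphism of $I^n$ and $\psi$ any regular elementary function.
Put $\xi=\logit u$ and $\tau=\logit T-\xi$, coordinatewise, and define $H(u,s)$ by $\logit H=\xi+s\tau$.
This is a proper homotopy from the identity to $T$, so $T$ preserves orientation.
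Let
\[
P=\psi(H)\det(\partial_1H,\dots,\partial_nH),
\]
and let $Q_i$ be the same expression with the column $\partial_iH$ replaced by $\partial_sH$.
These are the coefficients of the pullback under $H$ of the closed form $\psi\dd u_1\cdots\mathrm{d}u_n$. Hence $\partial_sP=\sum_i\partial_iQ_i$.
In logit coordinates,
\[
P=\psi(H)\prod_j\frac{H_j(1-H_j)}{u_j(1-u_j)}\,\det\left(\mathrm{Id}+s\frac{\partial\tau}{\partial\xi}\right),
\]
and $Q_i/(u_i(1-u_i))$ is the same expression with the $i$th column replaced by $\tau$.
These functions and their $s$-derivatives are regular. Therefore
\begin{equation}
v=\bigl(Q_1,\dots,Q_n,\ (1-s)P_0+sP_1-P\bigr)
\label{eq:pathflux}
\end{equation}
is a flux on $I^{n+1}$ for $P_1-P_0$, where $P_0=\psi$ and $P_1=\psi(T)\det T'$ are the values of $P$ at $s=0$ and $s=1$.
In case (a) take $\psi=f$, so that $P_1=1$, and use $-v$. In case (b) take $\psi=1$, so that $P_1=f$.
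\end{proof}

\begin{remark}[Motivation for the step]
The correction in \cite{greaves1} moves a proposal to a uniform point on its left or right, with odds read off from the derivative of the target. The uniform that drives the move is lost.
To keep it, we ask for an area-preserving map between the regions under $\rho-h'$ and under $\rho$.
Classically, such maps come from generating functions, and \eqref{eq:step} comes from
\[
xz-h(x)\,\chi\bigl(z/\rho(x)\bigr),\qquad\chi(t)=t(2-t).
\]
Here $\chi(0)=0$ preserves the floor, $\chi(1)=1$ raises the graph by $h'$, and $\chi'(1)=0$ keeps the graph from sliding sideways.
A quadratic meets all three conditions, so the only equation to be solved is \eqref{eq:quadratic}.
Condition (c) has the form of the relations in Ayoub's version \cite{ayoub} of the Kontsevich--Zagier period conjecture, with elementary functions in place of algebraic ones. Our proof of the converse is the usual derivation of the change of variables formula from Stokes' theorem.
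\end{remark}

\section{Further Constructions}
\label{sec:further}

\paragraph{Distribution functions, mixtures, and flows.}
Consider densities as in Theorem~\ref{thm:main}.
If $d=1$ and the distribution function $F$ is elementary, then $F(u)-u$ is a flux. Two uniforms then yield a variate and a fresh uniform, and $F$ is never inverted.
Since (c) is linear, the densities satisfying the theorem are closed under finite mixtures.
By (b), the density defined by any regular elementary normalizing flow has an exact closed-form sampler with two auxiliary uniforms, even if the flow cannot be inverted in closed form.

\medskip
The remaining fluxes come from moving a contour of integration. The next lemma allows us to ignore mild growth in the tails.

\begin{lemma}
\label{lem:path}
Let $f$ be a regular elementary function on $I$, and let $P,Q$ be elementary on $I^2$ with $\partial_sP=\partial_uQ=G$.
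Suppose that $P(u,0+)=1$, $P(u,1-)=f(u)$, $Q(0+,s)=Q(1-,s)=0$, and
\begin{equation}
|D_u^j\partial_s^kG|\le C_{jk}\bigl(u(1-u)\bigr)^{-1/2}\qquad(j,k\ge0).
\label{eq:growth}
\end{equation}
Then $f-1$ has a flux on $I^2$, whose bounds depend only on the $C_{jk}$ and on the bounds for the $D^jf$.
\end{lemma}

\begin{proof}
Call a pair $(P,Q)$ as above a path from $P(\cdot,0+)$ to $P(\cdot,1-)$.
If its endpoints and its $G$ are regular, then \eqref{eq:pathflux} is a flux for the difference of the endpoints.
Let $m(u)=3u^2-2u^3$. We give fluxes for the three terms of
\[
f-1=(m'-1)+\bigl(f(m)m'-m'\bigr)-\bigl(f(m)m'-f\bigr).
\]
For the first term, use $(m-u,0)$.

For the others, let $\gamma=(1-s)u+sm(u)$.
Each of $m$, $1-m$, $\gamma$, $1-\gamma$ is a polynomial in $u,1-u,s,1-s$ with nonnegative coefficients.
Every iterated $D$-derivative of such a polynomial is bounded by a multiple of the polynomial itself.
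So $\logit m$ and $\logit\gamma$ have bounded $D$-derivatives of all positive orders.

For the second term, use the path $(m'P(m,s),\,Q(m,s))$.
Its $G$ is $m'G(m,s)$, which is regular by \eqref{eq:growth}, since $m'=6u(1-u)$ and $m(1-m)\ge u^2(1-u)^2$.
For the third term, use the path $(f(\gamma)\partial_u\gamma,\,f(\gamma)\partial_s\gamma)$ from $f$ to $f(m)m'$.
Since $\partial_s\gamma=(2u-1)u(1-u)$, its $G$ is the regular function
\[
(2u-1)\,(Df)(\gamma)\,D_u\logit\gamma+(m'-1)f(\gamma).\qedhere
\]
\end{proof}

\paragraph{Beta.}
One formula covers the whole family treated in \cite{greaves1}.

\begin{corollary}
\label{cor:beta}
There is a map, elementary jointly in $u\in I^3$ and $a\in I$, that for each $a$ is an invertible one-liner for independent
$B\sim\Beta(a,1-a)$ and $V_1,V_2\sim\Unif(0,1)$.
\end{corollary}

\begin{proof}
Let $b=1-a$. The density of $\logit B$ is $p(x)=\frac{\sin(\pi a)}{\pi}\frac{e^{ax}}{1+e^x}$.
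We move it to $I$ by the increasing diffeomorphism
\[
q(u)=\frac1a\log\frac ub-\frac1b\log\frac{1-u}a ,
\]
which is the logarithm of J\"ohnk's ratio \cite{johnk} at the point $(u/b,(1-u)/a)$. Put $f=p(q)q'$.
The function
\[
R(z)=\frac{e^{z}-e^{az}}{e^z-1}
\]
is holomorphic for $|\Im z|<2\pi$ and real on the real axis.
It tends to $0$ and $1$ as $\Re z\to-\infty$ and $+\infty$, and $\Im R(x+i\pi)=\pi p(x)$.
By the Cauchy--Riemann equations,
\[
P=1-s+\frac{q'}{\pi}\Im R(q+i\pi s),\qquad Q=\Re R(q+i\pi s)-u
\]
is a path from $1$ to $f$, with $G=q'\Re R'(q+i\pi s)-1$.
Appendix~\ref{app:beta} shows that $f$ is regular and bounded below and that \eqref{eq:growth} holds, all uniformly in $a$.
Lemma~\ref{lem:path} and Theorem~\ref{thm:main} now give a map $T$ of $I^3$ with $N$ independent of $a$.
Set $\logit B=q(T_1)$ and $(V_1,V_2)=(T_2,T_3)$.
\end{proof}

Passing $V_1,V_2$ to the next call generates a stream of $\Beta(a,1-a)$ variates at one new uniform each.

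\paragraph{Gamma pairs.}
Let $E=-\log V_1$. By the beta--gamma identity \cite[Chapter IX]{devroye1986}, the triple
\[
\bigl(EB,\ E(1-B),\ V_2\bigr)
\]
has independent $\Gam(a)$, $\Gam(1-a)$, and uniform coordinates. This law therefore has an invertible one-liner for $0<a<1$.

\paragraph{Normal.}
The usual evaluation of the Gaussian integral computes its square, which is why Box--Muller produces pairs.
We use instead the residue evaluation in Kneser's book \cite{kneser}, which computes the integral itself.

\begin{corollary}
\label{cor:normal}
A standard normal variate together with two independent uniforms has an invertible one-liner on $I^3$.
The standard normal law on $\R^n$ has an invertible one-liner if and only if $n\ge2$.
\end{corollary}

\begin{proof}
After scaling, the target density is $e^{-\pi x^2}$. With $\xi=\logit u$ and $r=\sqrt{1+\xi^2}$, let
\[
q(u)=\frac\xi r\sqrt{\frac{r-\frac12\log r}{\pi}},\qquad f=e^{-\pi q^2}q'.
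\]
Let $\omega=e^{i\pi/4}$ and
\[
F(z)=\frac{\omega\,e^{-\pi z^2}}{2i\sinh(\pi\omega z)}.
\]
Since $F(x\pm\omega/2)=\mp e^{-\pi x^2\mp\pi\omega x}/(2\cosh\pi\omega x)$, we have
\begin{equation}
F(x-\omega/2)-F(x+\omega/2)=e^{-\pi x^2}.
\label{eq:kneser}
\end{equation}
The poles of $F$ are the integer multiples of $\omega$.
The only one in the strip $\Sigma=\{|\Im z|\le1/\sqrt8\}$ is $0$, with residue $1/(2\pi i)$.
We remove it with a rapidly decaying function that has an elementary primitive:
\[
M(z)=z^2+e^{-\pi z^2},\qquad K(z)=\frac1{2\pi i}\left(\frac1z-\frac{M'(z)}{2M(z)}\right),\qquad R=F-K.
\]
Appendix~\ref{app:normal} shows that $\Re M>0$ on $\Sigma$, so $R$ is holomorphic near $\Sigma$. Let
\[
\Theta(x)=1+\frac{\Arg(x-\frac\omega2)-\Arg(x+\frac\omega2)}{2\pi}-\frac{\Arg M(x-\frac\omega2)-\Arg M(x+\frac\omega2)}{4\pi}.
\]
Each principal argument here is taken within an open half-plane, so it can be written with $\arctan$, and $\Theta$ is elementary.
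We have $\Theta(-\infty)=0$, $\Theta(\infty)=1$, and
\[
\Theta'(x)=\Re\bigl[K(x-\omega/2)-K(x+\omega/2)\bigr].
\]
With $z_\pm=q(u)\pm s\omega/2$, put
\begin{align*}
P&=1-s+q'\bigl(\Re[R(z_-)-R(z_+)]+s\,\Theta'(q)\bigr),\\
Q&=\Theta(q)-u-\Re\bigl[\tfrac\omega2\bigl(R(z_-)+R(z_+)\bigr)\bigr].
\end{align*}
These are elementary on $I^2$, since $z_\pm\ne0$ there.
Differentiation gives $\partial_sP=\partial_uQ$. Also $P(u,0+)=1$, and $P(u,1-)=f(u)$ by \eqref{eq:kneser}.
The remaining hypotheses of Lemma~\ref{lem:path} and Theorem~\ref{thm:main} are checked in Appendix~\ref{app:normal}.
We obtain a map $T$ of $I^3$, and $(\sqrt{2\pi}\,q(T_1),T_2,T_3)$ proves the first statement.

Applying Box--Muller to $(T_2,T_3)$ gives $n=3$, and every $n\ge2$ is a sum of twos and threes.
For $n=1$, an invertible one-liner $T$ would make the normal distribution function $w=\Phi(x)$ satisfy $x=T(w)$ or $x=T(1-w)$.
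Ritt \cite{ritt} proved that an integral of an elementary function that satisfies an elementary equation in $x$ and $w$ is itself elementary.
By Liouville's classical theorem, $\Phi$ is not.
\end{proof}

\section{Counting Uniforms}
\label{sec:counting}

Corollary~\ref{cor:beta} has no analogue for $\Gam(a)$, however many auxiliary uniforms are allowed.
If $T$ were such a map, elementary in $(u,a)$, then for any fixed $u$ we would have
\[
\Gamma(a)=T_1^{a-1}e^{-T_1}\,|\det\partial_uT|.
\]
Elementary functions satisfy algebraic differential equations, and by H\"older's theorem \cite{holder} $\Gamma$ does not.

This argument leaves open formulas that are many-to-one, or that use precomputed constants such as $\Gamma(a)$.
To cover these, call an extended one-liner \textit{tame} if it uses only the operators of the introduction and $\operatorname{sign}$, and evaluates $\sin$ and $\cos$ only on a bounded set.
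It may have finitely many branches and arbitrary real constants, need not be one-to-one, and may be undefined on a null set.
The Box--Muller formula, the Beta generators of \cite{greaves1}, and Corollary~\ref{cor:beta} are tame. Our proof of Corollary~\ref{cor:normal} does not give a tame formula, because $F$ oscillates.

\begin{theorem}
\label{thm:count}
\leavevmode
\begin{enumerate}
\item[(a)] If a bounded density on $I$ is given by a tame formula, then for every $n$, a sample of $n$ independent variates from it has a tame one-liner with $n+1$ uniforms.
\item[(b)] For all but countably many $a>0$ the following holds. For no $n\ge1$ and $m\ge0$ does a tame one-liner turn $n+m$ uniforms into $n$ $\Gam(a)$ variates and $m$ uniforms, all independent.
\end{enumerate}
Consequently, for all but countably many $a$ and every $n$, the least number of uniforms in a tame one-liner for $n$ independent $\Gam(a)$ variates is $n+1$.
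The same statements hold for $\Beta(a,b)$ for Lebesgue-almost every $(a,b)$.
\end{theorem}

Tame formulas are definable in the structure $\mathcal R=(\R,+,\times,<,\exp,\sin|_{[0,1]},\cos|_{[0,1]})$, with real parameters.
This structure is o-minimal and model complete, and its definable functions are piecewise analytic \cite{vddm}.
We use the standard consequences of o-minimality \cite{vdd}, and the following known fact (cf.\ \cite{joneswilkie}), whose proof is recalled in Appendix~\ref{app:da}.

\begin{lemma}
\label{lem:da}
A function definable in $\mathcal R$ on an interval satisfies a nontrivial algebraic differential equation on some subinterval.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Part (a) is proved in Appendix~\ref{app:spare}.
It applies to $X\sim\Gam(a)$ because $X^a/(1+X^a)$ has the bounded density
\[
\frac{\exp\bigl(-(y/(1-y))^{1/a}\bigr)}{\Gamma(a+1)(1-y)^2}.
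\]
For $X\sim\Beta(a,b)$, substitute $\logit y=\min(a,b)\logit X$ instead.

For (b), fix $n$, $m$, the shape of the program, and an integer bound on its trigonometric arguments. There are countably many such choices.
Write $T_\theta$ for the resulting map on $I^{n+m}$, where $\theta$ lists its constants.
Let $p_a(y)=\prod_{i\le n}y_i^{a-1}e^{-y_i}$ on $(0,\infty)^n\times I^m$, and $p_a=0$ elsewhere.
Let $O_\theta$ be the set of points near which $T_\theta$ is $C^1$ with nonzero Jacobian.

Definable maps are $C^1$ off a closed null set, and a definable set is dense if and only if its complement is null.
So, by Sard's theorem and the area formula, $T_\theta(U)$ has density $\zeta p_a$ if and only if $O_\theta$ is dense in the cube and
\[
\sum_{u\in O_\theta:\ T_\theta(u)=y}|\det T_\theta'(u)|^{-1}=\zeta\,p_a(y)\qquad\text{for a dense set of }y.
\]
By uniform finiteness, the number of terms is bounded independently of $\theta$ and $y$.
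Hence the set of triples $(a,\zeta,\theta)$ with this property is definable.
On that set $\zeta=\Gamma(a)^{-n}$, since a density integrates to $1$.

It follows that the set of $a$ served by this program is definable, and that $\Gamma$ is definable on it.
If the set were infinite it would contain an interval, and Lemma~\ref{lem:da} would contradict H\"older's theorem.
So each program serves only finitely many $a$.

For $\Beta(a,b)$, a definable set of parameters of positive measure contains an open box, on which the Beta function $\mathrm B(a,b)$ would be definable.
Then $\partial_a\partial_b\log\mathrm B=-(\log\Gamma)''(a+b)$ would be definable too, and the same contradiction follows.
\end{proof}

\begin{remark}[Limitations]
These are existence results. We have not optimized $N$ or tested the generators numerically, and the formulas are too long to compete with rejection methods.
In Theorem~\ref{thm:count}(a) the program depends on the density and on $n$.
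We do not know whether one auxiliary uniform suffices in Corollaries~\ref{cor:beta} and~\ref{cor:normal}, whether the inverse maps can also be made elementary, or whether three normals have a tame one-liner with three uniforms.
\end{remark}

\appendix
\section{Appendix}

\subsection{Beta Estimates}
\label{app:beta}

All constants here are independent of $a$.
The symmetry $(a,u)\mapsto(b,1-u)$ negates $q$ and leaves $f$ and $G$ unchanged, so we may assume $u\le b$. Put
\[
\lambda=\frac ub,\qquad\nu=\frac{1-u}a,\qquad x=q(u),\qquad\ell=Dq=\lambda+\nu.
\]
Then $\lambda\le1\le\nu\le1/a$ and $x\le0$. Also $e^{ax}=\lambda\nu^{-a/b}$ and $u(1-u)=ab\lambda\nu$.
Since $|x|\ge(1-\lambda)/a=(\nu-1)/b\ge\nu-1$, we have
\begin{equation}
1\le\ell\le\min\left(2+|x|,\frac2a\right),\qquad|D^j\ell|\le C_j\ell,\qquad\frac{ab\,\ell\,e^{ax}}{u(1-u)}\le2.
\label{eq:ell}
\end{equation}

Substitution gives
\[
f=\frac{\sin(\pi a)}{\pi ab}\cdot\frac{(1+\lambda/\nu)\,\nu^{-a/b}}{1+e^x}.
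\]
The first factor extends to a positive continuous function of $a\in[0,1]$.
Both $1+\lambda/\nu$ and $1+e^x$ lie in $[1,2]$, and $1\ge\nu^{-a/b}\ge a^{a/b}\ge1/e$.
Furthermore,
\[
D(\lambda/\nu)=\lambda/\nu,\qquad D\log\nu^{a/b}=-a\lambda,\qquad|D^je^x|\le C_j(2+|x|)^je^x.
\]
So $f$ is regular and bounded below, uniformly in $a$.

Next we claim that, for $k\ge1$ and $0\le s\le1$,
\begin{equation}
\ell^{k-1}|R^{(k)}(x+i\pi s)|\le C_k\,ab\,e^{ax}\bigl(1+\log(1/u)\bigr).
\label{eq:Rbound}
\end{equation}
We apply Cauchy's estimates on the unit disc about $x+i\pi s$, on which $|z/(1-e^z)|\le C(1+|x|)$. There are two cases.
\begin{enumerate}
\item If $a\le\frac12$, write $R=e^{az}+e^z(e^{az}-1)/(1-e^z)$.
The first term contributes $\ell^{k-1}a^ke^{ax}\le2^{k-1}ae^{ax}$.
The second is at most $Ca(1+|x|)e^x$ on the disc, so it contributes at most $C_ka(2+|x|)^ke^x\le C_k'ae^{ax}$.
\item If $a\ge\frac12$, then $\ell\le4$, and $R=e^{az}(1-e^{bz})/(1-e^z)$ is at most $Cb(1+|x|)e^{ax}$ on the disc.
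Also $|x|\le2\log(1/u)+(\nu-1)/b\le2\log(1/u)+2$.
\end{enumerate}
This proves \eqref{eq:Rbound}.
Since $G+1=\ell\Re R'(x+i\pi s)/(u(1-u))$, the chain rule, \eqref{eq:ell}, and \eqref{eq:Rbound} give
\[
|D^j\partial_s^k(G+1)|\le\frac{C_{jk}}{u(1-u)}\sum_{l=0}^j\ell^{\,l+1}|R^{(l+k+1)}(x+i\pi s)|\le C_{jk}'\bigl(1+\log(1/u)\bigr),
\]
which implies \eqref{eq:growth}.

\subsection{Normal Estimates}
\label{app:normal}

Let $z=x+iy\in\Sigma$ and $\delta=x^2-y^2\ge-\frac18$, so that $\Re M=\delta+e^{-\pi\delta}\cos(2\pi xy)$.
If $\delta\ge\frac38$, then $\delta>e^{-\pi\delta}$.
If $0\le\delta<\frac38$, then $x^2<\frac12$ and $|2\pi xy|<\frac\pi2$.
If $\delta<0$, then $|2\pi xy|\le\frac\pi4$ and $\Re M\ge\cos\frac\pi4-\frac18$.
In each case $\Re M>0$.

The function $q$ is odd in $\xi$. For $\xi\ge0$ it is the product of $\xi/r$ and a positive increasing function, so $Dq>0$.
As $|\xi|\to\infty$,
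\[
\pi q^2=|\xi|-\tfrac12\log|\xi|+o(1),\qquad Dq=\frac{1+o(1)}{2\sqrt{\pi|\xi|}}.
\]
Both error terms are analytic functions of $1/|\xi|$ and $(\log|\xi|)/|\xi|$, so all their derivatives are bounded.
Thus $q$ is a diffeomorphism of $I$ onto $\R$, and $D^jq$ is bounded for $j\ge1$.
Since $1/(u(1-u))=e^{|\xi|}(1+e^{-|\xi|})^2$, the density $f=e^{-\pi q^2}Dq/(u(1-u))$ is regular and tends to $1/(2\sqrt\pi)$ at both ends. In particular $\inf f>0$.

For large $|x|$, both $F$ and
\[
K=-\frac1{4\pi i}\frac{\mathrm d}{\mathrm dz}\log\left(1+\frac{e^{-\pi z^2}}{z^2}\right)
\]
are holomorphic and $O(e^{-\pi x^2+C|x|})$ on the disc $|z-x|\le2$.
So $Q\to0$ at both ends of $I$.
By Cauchy's estimates, $G+1=\Psi(q,s)\,Dq/(u(1-u))$, where $\Psi(x,s)$ and all its derivatives are $O(e^{-\pi x^2+C|x|})$, uniformly for $0\le s\le1$.
Hence each $D^j\partial_s^kG$ is $O(r^{1/2}e^{C|q|})$. As $|q|=O(r^{1/2})$, this is $O(e^{|\xi|/2})$, which gives \eqref{eq:growth}.

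\subsection{One Spare Uniform Variant}
\label{app:spare}

We prove Theorem~\ref{thm:count}(a).
All sets below are bounded subsets of $\R^{n+1}$ with tame indicators, so their boundaries are null by o-minimality.
Write $A+B$ for a disjoint union of translates, and $|A|$ for volume.
Write $A\to B$ if a tame map carries Lebesgue measure on $A$ to Lebesgue measure on $B$, and $A\simeq B$ if $A\to B$ and $B\to A$.
The next lemma adapts Zylev's cancellation argument for polyhedra \cite{zylev}. The point is that it never inverts the given map.

\begin{lemma}
\label{lem:cancel}
If $A+C\to B+C$ and $|A|>0$, then $A\to B$.
\end{lemma}

\begin{proof}
Cutting $C$ into small pieces and cancelling them one at a time, we may assume $2|C|<|A|$.
Let $T$ be the given map, and $A'=\{x\in A:T(x)\in B\}$. Then $|A'|\ge|A|-|C|>|C|$.
In a fine enough grid, more cubes lie inside $A'$ than meet $C$. So a piecewise translation $\iota$ maps $C$ onto a set $C'\subset A'$.

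Given $x\in A$, let $\tilde x=\iota^{-1}(x)$ if $x\in C'$, and $\tilde x=x$ otherwise.
Return $T(\tilde x)$ if it lies in $B$, and $T(\iota(T(\tilde x)))$ if it lies in $C$.
With $\Lambda$ denoting Lebesgue measure, $T(\tilde x)$ is distributed as $\Lambda_B-T_*\Lambda_{C'}+\Lambda_C$.
The second branch replaces $\Lambda_C$ by $T_*\Lambda_{C'}$, which leaves $\Lambda_B$.
\end{proof}

For a bounded tame $g\ge0$ on $I^n$, let $[g]=\{(x,y):0<y<g(x)\}$. A shear gives $[g_1+g_2]\simeq[g_1]+[g_2]$.
If $g$ does not depend on $x_j$ and $\sigma\ge0$ is a step function, then a piecewise linear change of $x_j$, with the opposite scaling of $y$, gives $[\sigma(x_j)g]\simeq[(\int\sigma)g]$.

The given density $f$ is bounded and piecewise continuous.
So there are step functions $0\le f_-\le f\le f_+$ with $\delta=\int f_->0$ and $\int f_+=1+\epsilon$, where $0<\epsilon\le\delta^n/n$.
Let $p=f_-/\delta$ and $F_0=1$, and for $1\le j\le n$ put
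\[
F_j=f(x_1)\cdots f(x_j),\qquad W_j=F_{j-1}\cdot(f_+-f)(x_j),\qquad M_j=\epsilon F_{j-1}\,p(x_j)\cdots p(x_n).
\]
Each $M_j$ is at most $F_n/n$, so $E=F_n-\sum_jM_j\ge0$. By the two rules above,
\[
[F_{j-1}]+[M_j]\simeq[(1+\epsilon)F_{j-1}]\simeq[F_{j-1}f_+(x_j)]\simeq[F_j]+[W_j].
\]
Sum over $j$, substitute $[F_n]\simeq[E]+\sum_j[M_j]$, and cancel $\sum_{0<j<n}[F_j]+\sum_j[M_j]$ by Lemma~\ref{lem:cancel}. The result is
\[
I^{n+1}=[F_0]\to[E]+[W_1]+\dots+[W_n].
\]

Apply this map to $n+1$ uniforms.
If the resulting point $(x,y)$ lies in $[E]$, return $x$. This contributes $E$ to the output density.
The piece $[W_j]$ has mass $\epsilon$. On it $x_1,\dots,x_{j-1}$ have density $f$, the variables $y/W_j(x),x_{j+1},\dots,x_n$ are uniform, and all of these are independent.
There, replace $x_j$ by $y/W_j(x)$, apply the piecewise linear quantile function of $p$ to coordinates $j,\dots,n$, and return the result. This contributes $M_j$.
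The output density is $E+\sum_jM_j=F_n$, as required.

\subsection{Definable Functions}
\label{app:da}

We prove Lemma~\ref{lem:da} by Wilkie's desingularization argument \cite{wilkie}.
Let $\mathcal A$ be the real algebra generated by variables $a,x_1,\dots,x_k$ and their exponentials, sines, and cosines. It is Noetherian and closed under partial derivatives.
By model completeness, for some $k$ the graph of the given function is the projection to $(a,x_1)$ of a definable set $\{F=0\}$ with $F\in\mathcal A$.
By definable choice and piecewise analyticity, this set contains an analytic curve $(a,x(a))$ over a subinterval.
Among all such curves, choose one whose vanishing ideal $\mathfrak p\subset\mathcal A$ is maximal.
Choose $G_1,\dots,G_r\in\mathfrak p$, with $r$ as large as possible, whose $x$-gradients are independent at some point of the curve.

Suppose $r<k$. Near that point $Z=\{G_1=\dots=G_r=0\}$ is a manifold, on which $a$ and some $k-r$ of the variables, say $x_j$ for $j\in J$, are coordinates.
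The coordinate fields $\partial/\partial x_j$ of $Z$, multiplied by a nonvanishing Jacobian minor, are derivations of $\mathcal A$.
They map $\mathfrak p$ into itself, because $r$ is maximal.
By analyticity, every element of $\mathfrak p$ then vanishes on $Z$ near the point.
Freezing $x_j=c_j$ for $j\in J$ gives a new curve in $\{F=0\}$, whose ideal contains $\mathfrak p$ and each $x_j-c_j$.
By maximality of $\mathfrak p$ we get $x_j-c_j\in\mathfrak p$, which contradicts the maximality of $r$.

So $r=k$. Implicit differentiation now shows that the field generated by the restrictions of $\mathcal A$ to the curve is closed under $\mathrm d/\mathrm da$.
This field has finite transcendence degree over $\R$ and contains $x_1(a)$, so $x_1(a)$ satisfies an algebraic differential equation. \qed

\end{document}
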